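# Provable Multistage Stochastic Convex Optimization in Relative Error with XOR-Stochastic Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** XOR-Sampling replaces a #P-hard expectation by queries to an NP oracle. It has been used for convex programs with a single decision, under smoothness and variance assumptions. We show that the same oracle suffices for sequential decisions. For every fixed number of stages, multistage stochastic linear programs with bounded variables and nonnegative costs have a fully polynomial randomized approximation scheme with an NP oracle. The distribution may be any Markov random field, the cost may be dominated by exponentially rare scenarios, and recourse need not be complete. The policy satisfies every constraint in every scenario and has expected cost at most $(1+\epsilon)OPT$. General convex programs are covered up to an exponentially small tolerance. For a single decision in $\mathbb R^d$, the method uses $O(d\epsilon^{-2}\log(\Gamma/\epsilon))$ samples, where $\Gamma$ is the ratio of the average cost to the optimal cost. This is optimal up to the logarithm.

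## 1 INTRODUCTION

Inventory planning, network design and many other decisions under uncertainty take the form

$$\min_{x\in C}\ F(x),\qquad F(x)=\mathbb E_{\theta\sim \Pr}\,f(x,\theta),\tag{1}$$

where $C$ is convex, each $f(\cdot,\theta)$ is a nonnegative convex cost, and $\Pr$ is a graphical model. Often the decisions come in stages: one chooses $x_1$, observes $\theta_1$, chooses $x_2$, and so on. Exact solution is #P-hard already for two-stage linear programs [Dyer and Stougie, 2006; Hanasusanto et al., 2016].

XOR-SGD [Ding and Xue, 2021] and XOR-PGD [Ding et al., 2022] attack (1) with an NP oracle, which they use to sample $\Pr$ within a constant factor. Their bounds are additive and grow with the gradient variance, which can be exponentially large when rare scenarios are costly. Moreover, a constant-factor guarantee alone cannot give convergence to the optimum. If $f=(x-\theta)^2$ for a fair bit $\theta$ and the sampler returns $1$ with probability $0.6$, the iterates tend to $0.6$. We do not use those analyses, but we take up the question behind them: which constrained stochastic convex programs can an NP oracle solve?

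For several stages there is an obstacle. Hashing estimates a sum whose terms are easy to evaluate. Here each term is the value of another stochastic program and itself needs the oracle. Applying approximate counting stage by stage therefore climbs one level of the polynomial hierarchy per stage. We show that convexity prevents this climb. **For any fixed number of stages, an NP oracle suffices to find, in time polynomial in the input size and $1/\epsilon$, an exactly feasible policy of cost at most $(1+\epsilon)OPT$ (Theorem 3).** Approximating these programs is thus equivalent to SAT under randomized Turing reductions.

Our algorithm, XOR-Stochastic Cuts (XOR-SC), has two parts. The first replaces every expectation by a worst case over scenarios reweighted by random parity constraints. Helly's theorem gives the resulting problem short certificates across all stages at once, so NP queries yield crude estimates of every cost-to-go function. The second part sharpens these estimates using random affine functions whose positive parts are lower bounds in expectation. Such cuts pass through both sums and minimizations, at a price only logarithmic in their slopes.

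In *multistage stochastic programming*, sampling methods give additive error at a cost polynomial in Lipschitz and variance bounds [Shapiro, 2006; Lan and Zhou, 2021]. Without complete recourse, they give feasibility for most scenarios [Liu, 2020]. Relative-error schemes need no oracle for certain covering-type programs with bounded cost inflation [Swamy and Shmoys, 2012] or with scalar states [Halman and Nannicini, 2019]. We know of no earlier scheme for the general class, even with an NP oracle. For *a single decision*, relative accuracy has been studied under structural assumptions [Nesterov and Rodomanov, 2023; Lam and Meesena, 2026]. One can also feed approximate counts to the method of Belloni et al. [2015], which uses $\tilde O(d^{4.5})$ function values of accuracy $\epsilon/d$. Theorem 2 needs only $\tilde O(d/\epsilon^2)$ samples. *Marginal MAP* maximizes a sum and can be approximated with an NP oracle without convexity [Xue et al., 2016]. Minimization is different, as Section 5 shows.

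Several ingredients are borrowed:

- estimating sums by maxima under parity constraints [Stockmeyer, 1985; Ermon et al., 2013a];
- Helly-type certificates in robust optimization [Calafiore and Campi, 2005; Poss et al., 2026];
- nested and sampled cuts [Pereira and Pinto, 1991; Higle and Sen, 1991];
- threshold sampling [Duffield et al., 2005];
- playing the mean of exponential weights [Hazan et al., 2007].

**Notations.** We write $a^+=\max\{a,0\}$ and $Q=[0,1]^d$. A *form* is an affine function. Its *norm* is the sum of the absolute values of its coefficients, including the constant term.

## 2 PRELIMINARIES

### 2.1 Multistage Programs

A scenario is $\theta=(\theta_1,\dots,\theta_T)$ with $\theta_t\in\{0,1\}^n$. Its probability is $w(\theta)/Z$, where $w(\theta)\ge0$ is an integer and $Z=\sum_\theta w(\theta)>0$. A *history* is a prefix of a scenario. A *policy* chooses $x_t\in Q$ as a function of $\theta_1,\dots,\theta_{t-1}$, and $x(\theta)=(x_1,\dots,x_T)$ denotes its decisions along $\theta$. The problem is

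$$OPT=\min_{\text{policies}}\ \mathbb E\,f(x(\theta),\theta)\quad\text{s.t.}\quad g_j(x(\theta),\theta)\le0\ \text{ for all } j \text{ and all }\theta\text{ with }w(\theta)>0.\tag{2}$$

Here $f=\max_j a_j^+$, the index $j$ ranges over $\{0,1\}^n$, and $a_j(\cdot,\theta)$ and $g_j(\cdot,\theta)$ are forms. Each $g_j$ has integer coefficients, and each $a_j$ is an integer form divided by a positive integer.

The input is a Boolean circuit that maps $(\theta,j)$ to these data and to $w(\theta)$. Let $N\ge2$ bound the circuit size, $dT$ and $nT$. Let $2^N$ bound the weights, the divisors and the norms of the integer forms.

This model contains $T$-stage stochastic linear programs with bounded variables and nonnegative costs. Matrices, costs and right-hand sides may all be random. The weight $w$ may be the product of the potentials of a Markov random field, and hidden variables can be placed in $\theta_T$.

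### 2.2 XOR-Sampling and Other Tools

**Theorem 1** [Stockmeyer, 1985; Jerrum et al., 1986]. *Let a circuit assign nonnegative integer weights, not all zero, to bit strings. With an NP oracle, one can estimate the total weight within a factor $1\pm\delta$. One can also sample each string with probability within a factor $1\pm\delta$ of its normalized weight. Both procedures fail with probability at most $\delta'$ and take time polynomial in the circuit size, $1/\delta$ and $\log(1/\delta')$.*

Ermon et al. [2013b] give a practical sampler of this kind. We also use parity constraints directly. Draw a uniformly random affine map on $\mathbb F_2^n$, and let the *depth* $z(c)$ be the number of leading zeros of the image of $c$. The depths are pairwise independent, and $P(z(c)\ge j)=2^{-j}$ for $0\le j\le n$.

We need three facts from convexity.

- **Helly's theorem.** If finitely many convex sets in $\mathbb R^d$ have no common point, then some $d+1$ or fewer of them have none.
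- **Hoffman's bound** [Schrijver, 1986, Theorem 10.5]. Let $A$ be an integer matrix with $m$ columns and all subdeterminants at most $\Delta$ in absolute value. Suppose $\{x:Ax\le b\}$ is nonempty. A point that violates each inequality by at most $s$ is within $\ell_\infty$ distance $m\Delta s$ of this set.
- **Log-concavity** [Lovász and Vempala, 2007, Section 5]. Affine images of log-concave distributions are log-concave. A real log-concave $Y$ with standard deviation $\sigma>0$ has density at most $1/\sigma$ and satisfies $P(Y\ge\mathbb EY)\ge1/e$. Hence

$$P(Y\ge \mathbb EY+\sigma/6)\ge1/6.\tag{3}$$

## 3 XOR-STOCHASTIC CUTS

We begin with problem (1). In this section $C\subset\mathbb R^d$ is any convex body, and $f(\cdot,\theta)\ge0$ is any convex function with a subgradient at each point of $C$. XOR-SC samples scenarios in proportion to their current contribution to the cost. For some $\rho\ge1$, we assume that the sampler, called at $x$, satisfies

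$$P(\text{output}=\theta)\le\rho\,\frac{\Pr(\theta)f(x,\theta)}{F(x)}.\tag{4}$$

When a circuit computes the weights $w(\theta)f(x,\theta)$, Theorem 1 provides $\rho=1+\epsilon$.

**Algorithm 1: XOR-SC**

1. For $k=1,\dots,K$:
   - Let $x^k$ be the mean of the distribution $\mu_k$ on $C$ with density proportional to $\exp(-\beta\sum_{i<k}\ell_i^+)$.
   - Sample $\theta^k$ at $x^k$, and take a subgradient $s^k$ of $f(\cdot,\theta^k)$ at $x^k$.
   - Set $\ell_k(x)=1+\langle s^k,x-x^k\rangle/f(x^k,\theta^k)$.
2. Return a uniformly random iterate $\hat x$.

The slopes of the $\ell_k$ can be arbitrarily large. The following deterministic lemma shows that this does no harm. Put $C_0=3000$.

**Lemma 1.** *Let $0<\beta\le1/24$, let $\ell_1,\dots,\ell_K$ be any forms, and define $\mu_k$ as above. Let $\sigma_k$ be the standard deviation of $\ell_k$ under $\mu_k$. Suppose that the points $x^k$ satisfy*

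$$|\ell_k(x^k)-\mathbb E_{\mu_k}\ell_k|\le\beta(1+\sigma_k).\tag{5}$$

*Then for all $x\in C$ and $\gamma\in(0,1)$, with $u$ uniform in $C$,*

$$\frac1K\sum_k\min\{\ell_k(x^k),1\}\le\frac1K\sum_k\mathbb E_u\,\ell_k\big((1-\gamma)x+\gamma u\big)^++C_0\beta+\frac{d\ln(1/\gamma)}{\beta K}.$$

*Proof.* Write $\alpha_k=\min\{\ell_k(x^k),1\}$. We claim that

$$\mathbb E_{\mu_k}e^{-\beta\ell_k^+}\le1-\beta \alpha_k+C_0\beta^2.\tag{6}$$

This is clear if $\alpha_k\le0$. Otherwise, let $Y=\ell_k(X)-\ell_k(x^k)+\alpha_k$ with $X\sim\mu_k$. Since $Y\le\ell_k(X)$, it suffices to bound $\mathbb Ee^{-\beta Y^+}$. The variable $Y$ is log-concave, and $|\mathbb EY-\alpha_k|\le\beta(1+\sigma_k)$.

If $\sigma_k\le72$, then $\mathbb EY^2\le72^2+5^2$. The inequality $e^{-s^+}\le1-s+s^2/2$ holds for all real $s$ and gives (6).

If $\sigma_k>72$, then $\mathbb EY\ge-\sigma_k/12$. By (3), $Y\ge\sigma_k/12\ge6$ with probability at least $1/6$. Thus

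$$\mathbb Ee^{-\beta Y^+}\le1-\tfrac16(1-e^{-6\beta})\le1-\beta+3\beta^2,$$

which again gives (6).

Let $\Phi=\sum_k\ell_k^+$. The product of the left sides of (6) equals $\mathbb E_ue^{-\beta\Phi(u)}$. Restrict this integral to $(1-\gamma)x+\gamma C$ and apply Jensen's inequality:

$$\gamma^d\exp\big(-\beta\,\mathbb E_u\Phi((1-\gamma)x+\gamma u)\big)\le\mathbb E_ue^{-\beta\Phi(u)}\le\exp\Big(-\beta\sum_k\alpha_k+C_0K\beta^2\Big).$$

Taking logarithms proves the lemma. ∎

**Theorem 2.** *Suppose that $OPT=\min_CF>0$ and that the average of $F$ over $C$ is at most $\Gamma\cdot OPT$. For $\epsilon\in(0,1)$, run Algorithm 1 with $\beta=\epsilon/(3C_0)$ and $K=\lceil9C_0d\epsilon^{-2}\ln(3\Gamma/\epsilon)\rceil$. Then*

$$\mathbb E\big[OPT/F(\hat x)\big]\ge(1-\epsilon)/\rho.$$

*Proof.* Convexity and nonnegativity give $\ell_k(x)^+\le f(x,\theta^k)/f(x^k,\theta^k)$. By (4), for each fixed $x\in C$,

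$$\mathbb E[\ell_k(x)^+\mid\text{past}]\le\rho F(x)/F(x^k).$$

Apply Lemma 1 at a minimizer $x^*$ with $\gamma=\epsilon/(3\Gamma)$. Its left side is $1$, and $\mathbb E_uF((1-\gamma)x^*+\gamma u)\le(1+\epsilon/3)OPT$. Taking expectations gives

$$1-2\epsilon/3\le\rho(1+\epsilon/3)\,\mathbb E[OPT/F(\hat x)],$$

which implies the claim. ∎

For $\rho\le1+\epsilon$ and $\epsilon<1/8$, Markov's inequality gives $F(\hat x)\le OPT/(1-8\epsilon)$ with probability at least $3/4$. Theorem 2 uses one sample per iteration and assumes no smoothness, strong convexity or variance bound. The means $x^k$ require no further access to $\Pr$.

## 4 MULTISTAGE XOR-SC

In problem (2) the sampler (4) is unavailable, because no small circuit is known for the cost-to-go. We first turn the constraints into penalties and then build a substitute for that sampler. Throughout, $\epsilon\in(0,1)$.

### 4.1 Removing the Constraints

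A *path system* is a finite set of linear inequalities. Each is attached to a scenario and involves only the decisions along that scenario. Fix a history $h$ of length $t$ and past decisions $y=(x_1,\dots,x_t)$. A *continuation* assigns a point of $Q$ to every history of length $t,\dots,T-1$ that begins with $h$.

**Lemma 2.** *Consider a path system attached to scenarios that begin with $h$. If no continuation of $y$ satisfies it, then the same holds for a subsystem of at most $(d+1)^{T-t}$ inequalities.*

*Proof.* We use backward induction. For $t=T$, take one violated inequality.

For $t<T$, consider a child $hc$ of $h$ and a set $W$ of at most $(d+1)^{T-t-1}$ inequalities attached below $hc$. Let $P_{c,W}$ be the set of $x\in Q$ such that some continuation of $(y,x)$ below $hc$ satisfies $W$. This set is convex.

A point common to all the $P_{c,W}$ would, by induction, have a satisfying continuation below every child. These continuations would combine to satisfy the whole system. So there is no common point, and by Helly's theorem at most $d+1$ of the sets already have none. The union of the corresponding sets $W$ is the required subsystem. ∎

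Call a subsystem *small* if it has at most $(d+1)^T$ inequalities. A small subsystem is an explicit linear program in $N^{O(T)}$ variables. Hence unsatisfiability of a path system described by a circuit is an NP query. In particular, one query decides whether (2) is feasible. We assume from now on that it is.

**Lemma 3.** *Let $\mathcal A$ be a satisfiable path system of integer forms of norm at most $2^N$, described by a circuit of size $N^{O(1)}$. There are a number $H=2^{N^{O(T)}}$ and a deterministic online procedure that turns any policy $x$ into a policy $\tilde x$ satisfying $\mathcal A$, with*

$$\|\tilde x(\theta)-x(\theta)\|_\infty\le H\nu\quad\text{for all }\theta.$$

*Here $\nu\ge0$ is the largest violation of $\mathcal A$ by $x$. With an NP oracle, the procedure takes time polynomial in $N^T$ and the bit length of the decisions it reads.*

*Proof.* Let $H_0=2^{N^{O(T)}}$ be a Hoffman constant valid for all small subsystems together with their cube constraints.

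At a history $h$ of length $t$, suppose that the repaired past $\tilde y$ has a satisfying continuation and is within distance $e_t$ of the original past. Initially $e_0=0$. Among the points that begin a satisfying continuation, let $\tilde x_{t+1}$ be nearest to $x_{t+1}$ in $\ell_\infty$, breaking ties lexicographically.

With the past $\tilde y$, the continuation prescribed by $x$ violates each inequality by at most $s=\nu+2^Ne_t$. Add to the system the inequalities $\|\tilde x_{t+1}-x_{t+1}\|_\infty\le H_0s$. By Hoffman's bound, every small subsystem of the enlarged system is satisfiable. By Lemma 2, so is the enlarged system. We may therefore take $e_{t+1}=H_0(\nu+2^Ne_t)$, which gives $H=(2^{N+1}H_0)^T$.

To compute $\tilde x_{t+1}$, minimize the distance and then each coordinate in turn. By Lemma 2, each minimum is the value of the linear program of some small subsystem, and comparing it with a threshold is an NP query. Previously fixed values enter only the right-hand sides. So each of the $(d+1)T$ minimizations multiplies the common denominator by at most $2^{N^{O(T)}}$. Binary search and continued fractions recover each value exactly. ∎

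Let $\mathcal A$ be the constraints of (2). Let $\mathcal A_0$ consist of $\mathcal A$ and the inequalities $a_j\le0$ for $w(\theta)>0$, with denominators cleared. If $\mathcal A_0$ is satisfiable, then $OPT=0$, and applying Lemma 3 to $\mathcal A_0$ and the zero policy solves the problem exactly.

Otherwise a small subsystem of $\mathcal A_0$ is unsatisfiable. Its least possible maximum violation is the positive value of a linear program of size $N^{O(T)}$. So every feasible policy pays at least $2^{-N^{O(T)}}$ in some scenario of positive weight. Enlarging $H$, we have $Z\cdot OPT\ge1/H$. Put $D=\lceil2^NH/\epsilon\rceil$ and

$$v(x,\theta)=1+D\,w(\theta)\Big(f(x,\theta)+2^{3N}H\max_jg_j(x,\theta)^+\Big).$$

For histories $h$ of length $t$, define

$$V_T=v,\qquad G_t(y,x,h)=\sum_{c\in\{0,1\}^n}V_{t+1}(y,x,hc),\qquad V_t(y,h)=\min_{x\in Q}G_t(y,x,h).$$

Then $V_0$ is the minimum of $\sum_\theta v(x(\theta),\theta)$ over all policies, with no constraints.

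Repairing a policy raises $\sum_\theta wf$ by at most $Z2^NH\nu\le2^{3N}H\nu$, which the penalty covers. Also, the constant terms of $v$ sum to $2^{nT}\le\epsilon DZ\cdot OPT$. Hence, for every policy $x$,

$$DZ\,\mathbb Ef(\tilde x(\theta),\theta)\le\sum_\theta v(x(\theta),\theta),\qquad DZ\cdot OPT\le V_0\le(1+\epsilon)DZ\cdot OPT.\tag{7}$$

The function $v\ge1$ is a maximum of circuit-described forms of norm at most $2^B$, for an integer $B\ge N$ with $B=N^{O(T)}+O(\log(1/\epsilon))$. Thus $1\le V_t,G_t\le4^B$. Moving the decisions by at most $2^{-B}$ in $\ell_\infty$ changes $v$ by a factor of at most $2$. Sums and minima preserve this property, so it also holds for $V_t$ and $G_t$.

### 4.2 The XOR Envelope

Fix a small rational $\eta>0$, and put $R=4B^2+\lceil\log_2(1/\eta)\rceil$. For each stage $t$, draw $R$ independent depth functions $z_{t,r}$ and let $M_t(c)=16\max_r2^{z_{t,r}(c)}$. The *envelope* replaces each sum by a weighted maximum:

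$$\hat V_T=v,\qquad\hat G_t(y,x,h)=\max_cM_{t+1}(c)\,\hat V_{t+1}(y,x,hc),\qquad\hat V_t(y,h)=\min_{x\in Q}\hat G_t(y,x,h).$$

**Lemma 4.** *Let $\kappa=(16R(n+1))^T$.*

1. *At rational arguments, $\hat V_t>\lambda$ and $\hat G_t>\lambda$ are NP predicates, with small subsystems as witnesses.*
2. *At each fixed argument, $\mathbb E\hat V_t\le\kappa V_t$ and $\mathbb E\hat G_t\le\kappa G_t$.*
3. *With probability at least $1-\eta$, we have $\hat V_t\ge V_t$ and $\hat G_t\ge G_t$ for all $t$ and all arguments.*

*Proof.* (1) We have $\hat V_t(y,h)\le\lambda$ exactly when some continuation satisfies $v(x(\theta),\theta)\prod_{s>t}M_s(\theta_s)\le\lambda$ for all $\theta$ that begin with $h$. This is a path system, so Lemma 2 applies. For $\hat G_t$, the witness also names a child $c$.

(2) We have $\mathbb EM_t(c)\le16R(n+1)$, and $M_{t+1}$ is independent of $\hat V_{t+1}$. Bound each maximum by the sum, and bound each minimum by its value at the minimizer of $G_t$. Backward induction gives the claim.

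(3) Fix numbers $b_c>0$ with sum $A$, and draw one depth function $z$. Let $X$ count the $c$ with $b_c2^{z(c)}\ge A/4$. If some $b_c\ge A/4$, then $X>0$.

Otherwise, each $c$ with $b_c\ge2^{-n}A/4$ is counted with probability at least $2b_c/A$. These $b_c$ sum to at least $3A/4$, so $\mathbb EX\ge3/2$. Pairwise independence gives

$$P(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac{\mathbb EX}{1+\mathbb EX}>\frac12.$$

Thus $\max_cM_{t+1}(c)b_c\ge4A$, except with probability $2^{-R}$.

Apply this to $b_c=V_{t+1}(y,x,hc)$ for every $t$, every $h$, and every $(y,x)$ on the grid of mesh $2^{-B}$. There are at most $T2^{nT}(2^B+1)^{dT}\le2^{4B^2}$ cases, so all hold with probability at least $1-\eta$. Passing from a grid point to a nearby real point loses a factor $2$ on each side. Hence $\max_cM_{t+1}(c)V_{t+1}\ge G_t$ everywhere, and backward induction finishes the proof. ∎

Put $J=\lceil2\kappa/\eta\rceil$. Let $W$ be a value of $V_t$ or $G_t$, and let $\hat W$ be the corresponding envelope value. The *scale* $U$ of $W$ is the least power of two with $U\ge\hat W$. It is computable with the oracle. By Lemma 4 and Markov's inequality,

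$$P(W\le U\le JW)\ge1-2\eta.\tag{8}$$

### 4.3 Propagating Cuts

**Definition 1.** A *$\delta$-cut* of a nonnegative function $W$ at a point $p$ is a random form $\ell$ with $\ell(p)\ge0$ such that

- **(C1)** $\mathbb E\,\ell(q)^+\le W(q)$ for every $q$ in the domain;
- **(C2)** $\mathbb E\,(W(p)-\ell(p))^+\le\delta W(p)$.

A cut need not be a lower bound in any single outcome. We record two consequences of the definition:

$$\mathbb E|\ell(p)-W(p)|\le2\delta W(p),\qquad \mathbb E(b-\ell(p))^+\le\delta b\quad\text{for }0\le b\le W(p).\tag{9}$$

The first follows from (C2) and $\mathbb E\ell(p)\le W(p)$. The second holds because $\ell(p)\ge0$ implies $W(p)(b-\ell(p))^+\le b\,(W(p)-\ell(p))^+$.

For $V_T=v$, the oracle finds a maximizing form at $p$, and this form is a $0$-cut. Algorithms 2 and 3 carry cuts back through a sum and through a minimum. Every call uses fresh randomness.

**Algorithm 2: Cut of $G_t(\cdot,h)$ at $p=(y,x)$**

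1. Draw an envelope, compute the scale $U$ of $G_t(p,h)$, and set $\tau=\eta^2U/J$.
2. Write $u_c=\hat V_{t+1}(p,hc)$. Define $j(c)$ as the largest $j\in\{0,\dots,n\}$ with $2^ju_c\le\tau$, or $0$ if there is none.
3. Draw a new depth function $z$ and list $S=\{c:z(c)\ge j(c)\}$. If more than $3J^2/\eta^3$ elements appear, stop and return $0$.
4. For each $c\in S$, obtain a cut $\ell_c$ of $V_{t+1}(\cdot,hc)$ at $p$. Return $\ell=\sum_{c\in S}2^{j(c)}\ell_c$.

A string $c$ lies in $S$ exactly when $z(c)=n$ or $2^{z(c)+1}u_c>\tau$. By Lemma 4(1), this is an NP predicate. So an NP oracle can list $S$ and compute $j(c)$ on it, however many stages lie below. This is the step that keeps the algorithm from climbing the polynomial hierarchy.

**Lemma 5.** *If the $\ell_c$ are $\delta$-cuts, then Algorithm 2 returns a $(\delta+5\eta)$-cut.*

*Proof.* For the analysis, draw $\ell_c$ for all $c$, independently of the envelope and of $z$. Given the envelope, $P(c\in S)=2^{-j(c)}$. In every outcome, $\ell(q)^+\le\sum_{c\in S}2^{j(c)}\ell_c(q)^+$. Taking expectations proves (C1).

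Write $b_c=V_{t+1}(p,hc)$ and $G=\sum_cb_c$. Let $\mathcal E$ be the event that $b_c\le u_c$ for all $c$, that $G\le U\le JG$, and that $\sum_cu_c\le JG$. Lemma 4 and two uses of Markov's inequality give $P(\mathcal E)\ge1-3\eta$.

Condition on an envelope in $\mathcal E$. Then $\eta^2G/J\le\tau\le\eta^2G$. Since $2^{-j(c)}\le2^{-n}+2u_c/\tau$, we have $\mathbb E|S|\le3J^2/\eta^2$. So the algorithm stops in step 3 with probability at most $\eta$.

Under the same conditioning, $Y=\sum_{c\in S}2^{j(c)}b_c$ has mean $G$. By pairwise independence,

$$\operatorname{Var}Y\le\sum_{c:\,j(c)\ge1}2^{j(c)}b_c^2\le\tau G\le\eta^2G^2.$$

If $\mathcal E$ holds and the algorithm reaches step 4, then

$$(G-\ell(p))^+\le|G-Y|+\sum_{c\in S}2^{j(c)}(b_c-\ell_c(p))^+.$$

These outcomes contribute at most $(\eta+\delta)G$ to the expectation in (C2). The other outcomes have probability at most $4\eta$, and in them $(G-\ell(p))^+\le G$. ∎

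For the minimum, set

$$L=16^B,\quad\xi=\frac{\eta}{6J},\quad\beta=\frac{\xi}{C_0},\quad\gamma=\frac{\xi}{L},\quad K=\Big\lceil\frac{d\ln(1/\gamma)}{\beta\xi}\Big\rceil.$$

**Algorithm 3: Cut of $V_t(\cdot,h)$ at $y$, and a decision**

1. Draw an envelope and compute the scale $U$ of $V_t(y,h)$.
2. For $k=1,\dots,K$:
   - Let $x^k$ approximate the mean of the distribution $\mu_k$ on $Q$ with density proportional to $\exp\big(-\frac{\beta}{2U}\sum_{i<k}\ell_i(y,\cdot)^+\big)$.
   - Obtain a cut $\ell_k$ of $G_t(\cdot,h)$ at $(y,x^k)$.
3. By linear programming, find $s\in[0,1]^K$ that maximizes $\min_{x\in Q}\sum_ks_k\ell_k(y,x)$. Define the form $\ell(y')=\min_{x\in Q}\frac1K\sum_ks_k\ell_k(y',x)$.
4. Round each coefficient of $\ell$ down to a multiple of $\eta/(B+1)$. If now $\ell(y)<0$, replace $\ell$ by $0$.
5. Return $\ell$ and a uniformly random iterate $\hat x$.

The function in step 3 is affine because its terms in $y'$ and in $x$ separate. Algorithm 2 multiplies the norm bound by at most $4^n$, and Algorithm 3 adds at most $1$ to it. So all cuts have norm at most $2^B8^{nT}\le L$.

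To approximate the mean, consider the average $\bar X$ of $m=\lceil2dK/(\beta^2\eta)\rceil$ exact samples from $\mu_k$. In the inverse covariance norm, its squared distance from the mean has expectation $d/m$. Hence, except with probability $\eta/(2K)$, the value of every form at $\bar X$ is within $\beta$ standard deviations of its mean under $\mu_k$.

Now round the samples down to a grid of mesh $2^{-b}$, for a sufficiently large $b=O(B+\log(Km/\eta))$. This changes each form of norm at most $L$ by at most $\beta$. Since $U\ge1$, the density varies within a grid cell by a factor of at most $\exp(KL2^{-b})$. Theorem 1, applied to rounded values of the density on the grid, therefore simulates each rounded sample within total variation $\eta/(2Km)$.

We take $x^k$ to be the average of these simulated samples. With probability at least $1-\eta$, condition (5) then holds in all $K$ rounds for all forms of norm at most $L$ simultaneously.

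**Lemma 6.** *Suppose that the $\ell_k$ are $\delta$-cuts and that $\delta'=\delta+8\eta<1/4$. Then Algorithm 3 returns a $\delta'$-cut. Moreover, $G_t(y,\hat x,h)\le(1+4\delta')V_t(y,h)$ with probability at least $1/2$.*

*Proof.* Put $V=V_t(y,h)$ and

$$\phi(y')=\min_{x\in Q}\frac1K\sum_k\ell_k(y',x)^+.$$

The form in step 3 is at most $\phi$ everywhere. By the minimax theorem, it equals $\phi$ at $y$. All coordinates lie in $[0,1]$, so rounding lowers it by between $0$ and $\eta$. As $V\ge1$, the output satisfies $\ell^+\le\phi$ and $\ell(y)\ge\phi(y)-\eta V$.

Fix $y'$, and let $x'$ minimize $G_t(y',\cdot,h)$. Applying (C1) to each $\ell_k$, conditionally on the past, gives

$$\mathbb E\phi(y')\le\frac1K\sum_k\mathbb E\,\ell_k(y',x')^+\le V_t(y',h).\tag{10}$$

This proves (C1).

Let $A=\frac1K\sum_k\min\{\ell_k(y,x^k),2V\}$. By (8), with probability at least $1-3\eta$ we have $V\le U\le JV$ and all the means are accurate. In that case apply Lemma 1 to the forms $\ell_k(y,\cdot)/(2U)$, at the point $x$ attaining $\phi(y)$. The shift toward $u$ costs at most $\gamma L=\xi$, and the other two error terms are each at most $\xi$. Multiplying by $2U$ gives

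$$A\le\phi(y)+6U\xi\le\phi(y)+\eta V.$$

In all other outcomes, $A\le2V$ and $\phi(y)\ge0$. Therefore

$$\mathbb E(A-\phi(y))^+\le7\eta V.\tag{11}$$

Since $V\le G_t(y,x^k,h)$, inequality (9) with $b=V$ gives $\mathbb E(V-A)^+\le\delta V$. Adding (11) and the rounding loss proves (C2).

For the decision, let $b_k=\min\{G_t(y,x^k,h),2V\}$. Then $\min\{\ell_k(y,x^k),2V\}\ge b_k-(b_k-\ell_k(y,x^k))^+$. By (9), (10) and (11),

$$(1-\delta)\,\mathbb E\,\frac1K\sum_kb_k\le\mathbb EA\le(1+7\eta)V.$$

For uniformly random $k$, the nonnegative variable $b_k-V$ thus has mean at most $2\delta'V$. With probability at least $1/2$, we get $b_k\le(1+4\delta')V<2V$. In that case $b_k=G_t(y,x^k,h)$. ∎

### 4.4 The Approximation Scheme

**Theorem 3 (Main).** *There is a randomized algorithm with an NP oracle that runs in time $N^{O(T^3)}\epsilon^{-O(T)}$ and decides whether (2) is feasible. If it is, the algorithm*

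1. *estimates $OPT$ within a factor $1\pm\epsilon$, with probability at least $2/3$;*
2. *plays online a randomized policy with expected cost at most $(1+\epsilon)OPT$. This policy satisfies all constraints of (2), for every outcome of the algorithm's coins.*

*Proof.* Section 4.1 handles infeasibility and the case $OPT=0$. Otherwise, take $\eta=\Theta(\epsilon/T^2)$ with a sufficiently small constant, and put $\delta=13T\eta$. By Lemmas 5 and 6, the recursion produces a $\delta$-cut of any $V_t$ or $G_t$ at any requested point.

By (9), the value of a cut at that point has relative error at most $8\delta$ with probability at least $3/4$. Taking a median of independent runs makes the failure probability exponentially small. Estimate $V_0$ in this way, and estimate $Z$ by Theorem 1. By (7), the resulting estimate of $V_0/(DZ)$ is within a factor $1\pm O(\epsilon)$ of $OPT$.

We next define a policy for the penalized problem. At $(y,h)$, run Algorithm 3 independently $O(B+\log(1/\eta))$ times. Estimate $G_t$ at each returned decision by a median of $O(B+\log(1/\eta))$ cuts, and choose the decision $x$ with the lowest estimate. Except with probability $\eta4^{-B}$,

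$$G_t(y,x,h)\le(1+4\delta)\frac{1+8\delta}{1-8\delta}\,V_t(y,h).$$

In every outcome $G_t\le4^BV_t$. Hence $\mathbb EG_t(y,x,h)\le(1+O(\delta))V_t(y,h)$. Use independent coins at each stage, sum over histories, and induct on $t$. This gives

$$\mathbb E\sum_\theta v(x(\theta),\theta)\le(1+O(\delta))^TV_0=(1+O(\epsilon))V_0.$$

The algorithm simulates this policy internally and plays its repair from Lemma 3. Once the coins of all stages are fixed, the simulated policy is deterministic, so Lemma 3 and (7) apply. The played policy is therefore always feasible, and its expected cost is at most $(1+O(\epsilon))OPT$. Dividing $\epsilon$ by a constant gives both claims.

It remains to bound the time. Grid sampling and rounding keep the bit lengths of all points and cuts polynomial in $JB/\eta$. Apart from its recursive calls, each call takes time $(JB/\eta)^{O(1)}$. This includes writing its oracle queries, because $(d+1)^T\le J$. Each call makes $(JB/\eta)^{O(1)}$ recursive calls, and the recursion has depth $2T$. The total is

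$$(JB/\eta)^{O(T)}=(B+\log(1/\eta))^{O(T^2)}\eta^{-O(T)}.$$

Substitute $B=N^{O(T)}+O(\log(1/\epsilon))$ and use $\ln^r(1/\epsilon)\le r!/\epsilon$. This gives the stated bound, which also covers the repair. ∎

For each fixed $T$, Theorem 3 is a fully polynomial scheme. Costs, Lipschitz constants and probabilities enter only through their bit lengths. Because (2) allows exponentially many forms, the theorem also covers nonlinear programs.

**Corollary 1.** *Consider a feasible program (2) in which $f\ge0$ and the $g_j$ are arbitrary convex functions. Suppose that their values and subgradients at rational points are computable in polynomial time, and that the subgradients have $\ell_1$ norm at most $2^N$. For fixed $T$, one can play a policy with expected cost at most $(1+\epsilon)OPT+2^{-b}$ that never violates a constraint by more than $2^{-b}$. With an NP oracle, the time is polynomial in $N$, $b$ and $1/\epsilon$.*

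*Proof.* Replace each function by the maximum of its tangent planes on a grid of mesh $2^{-N-b-1}$, taking the positive part for $f$. This lowers each function by between $0$ and $2^{-b}$. A circuit can compute each plane from its grid point, so Theorem 3 applies. ∎

## 5 LIMITS OF THE GUARANTEES

The sample size in Theorem 2 is optimal up to its logarithm, and the factor $\rho$ cannot be improved in high dimension. The first proof is the standard hypercube argument, as in Agarwal et al. [2012], applied to the sampler (4).

**Theorem 4.** *Consider algorithms that know $f$ and $C$ but access $\Pr$ only through a sampler satisfying (4).*

1. *For $\rho=1$ and $\epsilon\le1/26$, guaranteeing $\mathbb E[OPT/F(\hat x)]\ge1-\epsilon$ takes $\Omega(d/\epsilon^2)$ samples, even when $\Gamma=2$.*
2. *No number of samples guarantees $\mathbb E[OPT/F(\hat x)]>1/\rho+1/(d+1)$.*

*Proof.* (1) Let $C=[-1,1]^d$ and $a=13\epsilon$, and draw $\sigma\in\{\pm1\}^d$ uniformly. For $1\le i\le d$ and $s=\pm1$, scenario $(i,s)$ has probability $(1-a\sigma_is)/(2d)$ and cost $2+sx_i$. Then $F(x)=2-a\langle\sigma,x\rangle/d$, and

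$$1-OPT/F(x)\ge\frac a{3d}\,\#\{i:\sigma_ix_i\le0\}.$$

At any query, flipping $\sigma_i$ changes two sampling probabilities of size $O(1/d)$ by a relative amount $O(a)$. It changes the others by a relative amount $O(a/d)$. So each sample contributes $O(a^2/d)$ to the Kullback–Leibler divergence between the two transcripts.

With a sufficiently small multiple of $d/a^2$ samples, Pinsker's inequality bounds the total variation by $1/2$. Then $P(\sigma_i\hat x_i\le0)\ge1/4$ for each $i$. Hence $\mathbb E[1-OPT/F(\hat x)]\ge a/12>\epsilon$.

(2) Let $C$ be the simplex with $d+1$ vertices, and let $f(x,i)=x_i$. Give a uniformly random scenario $i^*$ weight $1/\rho$, and give the others weight $1$. The sampler that returns $i$ with probability $x_i$ satisfies (4) and reveals nothing about $i^*$. So $\mathbb E\hat x_{i^*}=1/(d+1)$. The ratio $OPT/F(x)$ is a convex function of $x_{i^*}$, equal to $1/\rho$ at $0$ and to $1$ at $1$. It is therefore at most $1/\rho+x_{i^*}$. ∎

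The other features of Theorem 3 are also needed, already for estimating $OPT$ with $T=1$. Let $\theta$ be uniform and let $\varphi$ be a Boolean formula.

- **The oracle.** With $f=\varphi(\theta)$, any relative approximation decides satisfiability. So the scheme exists without an oracle if and only if $\mathrm{NP}=\mathrm{RP}$.
- **The dependence on $\epsilon$.** For the same cost, time polynomial in $\log(1/\epsilon)$ would count the solutions of $\varphi$ exactly.
- **Nonnegativity.** With $f=\varphi(\theta)-1/2$, determining the sign of $OPT$ is PP-hard.
- **Convexity.** Require $x\in\{0,1\}^d$, write $\theta=(p,q)$, and let $f=(\varphi(p,q)-\|x-p\|_1)^+$. Then $OPT=0$ exactly when $\exists p\,\forall q\,\neg\varphi(p,q)$, which is $\Sigma_2^p$-hard to decide.

In the last three cases, a randomized polynomial-time algorithm with an NP oracle would collapse the polynomial hierarchy. For the two counting cases this follows from Toda [1991].

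## 6 CONCLUSION

An NP oracle suffices to approximate nonnegative stochastic convex programs with any fixed number of stages. For linear programs the error is purely relative and feasibility is exact. The proof combines a crude envelope that has short certificates with cuts that are valid only in expectation. For a single decision, the same cuts give a nearly optimal number of XOR samples.

These are complexity results, and we report no experiments. The exponent in Theorem 3 is large and grows with $T$. Reducing it, and finding classes of graphical models whose envelope can be searched without an oracle, are natural next steps.
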